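\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sg}{\mathbb{S}}

\begin{document}
\title{Data-driven Moving Horizon Estimation without Linearization: $n+1$ Ground-Truth States for Generic Polynomial Systems, None for Generic Targets with Measured De-tumbling Torque}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The angular velocity of a noncooperative target can be estimated from the eddy current torque by Data-driven Moving Horizon Estimation (Dd-MHE). The existing guarantee contains linearization errors, and it needs the true state at every step of a historical record. This paper addresses both limitations for autonomous polynomial systems of known dimension $n$ and known degree, given one noise-free historical trajectory. For almost every system and initial state, $n+1$ ground-truth states and an output record of length polynomial in the number of coefficients determine the system. With suitable weights and horizon, Dd-MHE is then robustly exponentially stable on the state constraint set, with no linearization term, whenever some estimator that knows the model is. In general, $n$ states are not enough. For the forward-Euler de-tumbling model with a constant field and a nonrotating chaser, no ground truth is needed if the torque on the target is measured. For a generic target and initial spin, 30 torque samples determine the inertia, the damping and the angular velocity, and Dd-MHE is robustly exponentially stable on every compact set that excludes rest. Near rest, a variant has an error of the order of the cube root of the noise, and no estimator has a better exponent. The guarantees concern global solutions of problems that are in general nonconvex.
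\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
A torque-based estimator is normally calibrated against a camera or LIDAR, which is difficult for a close and fast target. Within the model studied here, this calibration can be omitted for a generic target if the chaser measures force as well as torque and knows the lever arm. Otherwise, three linearly independent angular velocity measurements suffice. A rank test and a nonvanishing test on the torque record certify that it is rich enough. Sensitivity to disturbances necessarily grows as the target comes to rest. The paper is theoretical and reports no experiments.
\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{ddy} current de-tumbling slows a space target without touching it \cite{gomez}. The induced torque depends on the angular velocity of the target, so it can also serve as a measurement. Since the inertia and conductivity of a noncooperative target are unknown, an estimator has to be built from data, and only one trajectory is available.

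Liu \textit{et al.} \cite{liu} proposed a Data-driven Moving Horizon Estimation (Dd-MHE) scheme for this task, based on Willems' fundamental lemma \cite{willems}. Their main result \cite[Thm.~2]{liu} states that the scheme is robustly globally exponentially stable (RGES) for an observable affine approximation of the dynamics. The disturbances in their bound are the linearization errors, which persist under perfect measurements. Moreover, the true state must be recorded throughout the historical trajectory. They leave three questions open: estimating the process disturbance, removing the ground truth, and treating strong nonlinearity \cite[Remarks 1 and 2, Sec.~V]{liu}.

Other data-driven MHE schemes fall into two groups. For linear systems, Wolff \textit{et al.} \cite{wolff} proved practical stability with noisy historical states, Yao \textit{et al.} \cite{yao} treated outliers, and Duan \textit{et al.} \cite{duan} obtained sample complexity bounds with states sampled at a lower rate than outputs. For nonlinear systems, Gaussian processes \cite{wolffgp}, learned Koopman surrogates \cite{liyin} and kernel predictors \cite{huang} have been used. These nonlinear schemes are trained on full state records, and their bounds contain an approximation error. None of these methods works without ground truth.

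What outputs alone reveal is a question of realization theory. Canonical polynomial realizations are unique up to a nonlinear isomorphism \cite{sontag,sontag26}. Vajda and Rabitz \cite{vajda} and Peeters and Hanzon \cite{peeters} studied when the isomorphism is linear for homogeneous continuous-time systems, and Anstett \textit{et al.} \cite{anstett} carried the isomorphism approach to discrete time. These results compare whole input-output behaviors. We use the same point of view for a finite piece of a single unforced trajectory.

The paper makes two contributions, each from one noise-free historical trajectory.
\begin{enumerate}
\item The RGES guarantee of \cite{liu} is extended from affine systems to polynomial systems of any known degree, with the process disturbance included and no linearization term (Theorem~\ref{th:rges}). The detectability assumption is necessary even if the model is known. Only $n+1$ ground-truth states are used, whatever the degree. This holds under explicit observability and rank conditions, which reduce to those of \cite{liu} in degree one, and for almost every system with a record of polynomial length. The number $n+1$ cannot be lowered in general (Theorem~\ref{th:lower}).
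\item For the de-tumbling model simulated in \cite{liu}, with the torque on the target as output, 30 samples and no ground truth suffice for a generic target and initial spin (Theorem~\ref{th:target}). Dd-MHE is RGES on compact sets that exclude rest. Near rest no estimator is RGES, and the optimal noise exponent is $1/3$.
\end{enumerate}
Small noise in the historical record adds an offset, which is generically linear in the noise. The online analysis follows Schiller \textit{et al.} \cite{schiller}; the new parts are the data requirements and the analysis of the de-tumbling model. Unlike the quadratic program of \cite{liu}, our optimization problems are in general nonconvex.

Section~\ref{sec2} gives the model and a fundamental lemma for records with missing states. Section~\ref{sec3} presents the estimator and its stability. Section~\ref{sec4} treats de-tumbling. Two genericity proofs are placed in the appendices.

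\textit{Notation}: $\I_{[a,b]}$ is the set of integers from $a$ to $b$, and $x_{[a,b]}$ is the sequence $x(a),\dots,x(b)$. The $j$-th iterate of $f$ is $f^j$, $\|\cdot\|$ is the Euclidean norm, and $b^\times x=b\times x$. We write $\alpha\lesssim\beta$ if $\alpha\le c\beta$ for a constant $c$ that depends only on the system and on the fixed sets and design parameters. A property is \emph{generic} if it holds outside a proper algebraic subset, and hence almost everywhere. The vector $\phi_d(x)$ lists all monomials of degree at most $d$, including $1$.

\begin{definition}
The depth-one Hankel matrix of $x_{[a,b]}$ and its lifting of order $d$ are
\begin{align*}
H(x_{[a,b]})&=[\,x(a)\ \cdots\ x(b)\,],\\
\Phi_d(x_{[a,b]})&=[\,\phi_d(x(a))\ \cdots\ \phi_d(x(b))\,].
\end{align*}
\end{definition}

Thus $\Phi_d$ has full row rank exactly when no nonzero polynomial of degree at most $d$ vanishes on the sequence.

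\section{Problem setup and preliminaries}\label{sec2}
This section places the de-tumbling model in a class of polynomial systems and gives conditions under which a partly recorded trajectory represents such a system.

\subsection{Attitude dynamics as a polynomial system}
We use the model of \cite[Sec.~IV-B]{liu}. The chaser does not rotate, and the field $b\ne0$ at the target is constant in the frame of Euler's equations. The angular velocity $x$ obeys
\[
J\dot x=Jx\times x+\tau_t,\quad \tau_t=-Dx,\quad D=(b^\times)^\top M_{\rm eff}\,b^\times,
\]
with inertia tensor $J\succ0$ and magnetic tensor $M_{\rm eff}\succ0$. The torque on the chaser is $\tau_c=-\tau_t-r\times F_{ct}$, where $r$ is the lever arm and the force $F_{ct}$ is linear in $x\times b$. Forward-Euler discretization with a known step $T_s>0$ gives the maps
\begin{equation}\label{eq:rigid}
f(x)=x-Kx+Q(x,x),\qquad h(x)=Cx.
\end{equation}
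Here $K=T_sJ^{-1}D$, and $Q$ is the symmetric bilinear map with $Q(x,x)=T_sJ^{-1}(Jx\times x)$.

Let $\mathcal R$ be the class of models \eqref{eq:rigid} with symmetric $J\succ0$ and $D\succeq0$, $C\in\R^{3\times3}$, and $\ker C=\ker D=\R b$ for some $b\neq0$. Let $\mathcal R_0$ be the subclass with $C=D$. It describes the output $\tau_c+r\times F_{ct}=-\tau_t$, which a force/torque sensor provides when $r$ is known. The quantities $J,D,C,b$ are all unknown.

More generally, we consider
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=f(x(t))+w(t),\\
y(t)&=h(x(t))+v(t),
\end{aligned}
\end{equation}
where $y(t)\in\R^p$ and $x(t)$ stays in a known nonempty closed set $\X\subseteq\R^n$. Let $\mathcal P$ be the class of polynomial pairs $(f,h)$ with $\deg f\le d$ and $\deg h\le d_h$, where $n$ and $1\le d_h\le d$ are known. The affine systems of \cite{liu} have $d=1$, and \eqref{eq:rigid} has $d=2$, $d_h=1$. In particular, the gyroscopic term is part of $f$ and does not enter $w$.

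The historical trajectory satisfies $x^o(k+1)=f(x^o(k))$ and $y^o(k)=h(x^o(k))$ for $k\in\I_{[0,T-1]}$. The \emph{data} are all these outputs, together with the states $x^o(k)$ for $k$ in a set $\Sg\subseteq\I_{[0,T]}$. In \cite{liu}, $\Sg=\I_{[0,T]}$.

\subsection{Fundamental lemma with few ground-truth states}
\begin{definition}
Let $(f,h)\in\mathcal M\subseteq\mathcal P$. A \emph{completion} of the data in $\mathcal M$ is a noise-free state trajectory $\xi_{[0,T]}$ of some $(f',h')\in\mathcal M$ with outputs $y^o_{[0,T-1]}$ and with $\xi(k)=x^o(k)$ for $k\in\Sg$. The data are \emph{informative} for $\mathcal M$ if $x^o$ is the only completion and $\Phi_d(x^o_{[0,T-1]})$ has full row rank.
\end{definition}

Informative data determine $(f,h)$ through the following standard representation.

\begin{lemma}\label{lem:rep}
Let the data be informative, with completion $\xi$. Then $x^+=f(x)$ and $y=h(x)$ hold if and only if some $\alpha\in\R^T$ satisfies
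\[
\mathcal H\alpha=\begin{bmatrix}\phi_d(x)\\x^+\\y\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}\Phi_d(\xi_{[0,T-1]})\\H(\xi_{[1,T]})\\H(y^o_{[0,T-1]})\end{bmatrix}.
\]
\end{lemma}
\begin{IEEEproof}
Write $f=A_f\phi_d$ and $h=A_h\phi_d$. The lower blocks of $\mathcal H$ are $A_f\Phi_d$ and $A_h\Phi_d$. The first block equation is solvable for every $x$, and each solution turns the others into $x^+=f(x)$ and $y=h(x)$.
\end{IEEEproof}

The difficulty is to obtain informativity when $\Sg$ is small. For $L\ge1$, define the observation map
\[
O(x)=\big(h(x),h(f(x)),\dots,h(f^{L-1}(x))\big).
\]
Let $g_j$ be the homogeneous part of $h\circ f^j$ of degree $\delta_j=d_hd^{\,j}$, which is the largest possible degree.

\begin{assumption}\label{as:obs}
For some $L\ge 1$:
\begin{itemize}
\item[(a)] $g_0,\dots,g_{L-1}$ have no common zero in $\CC^n\setminus\{0\}$;
\item[(b)] there are a polynomial $q$ and a polynomial map $\Pi$ with $q\circ O\not\equiv0$ and $q(O(x))\,x=\Pi(O(x))$ for all $x$.
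\end{itemize}
\end{assumption}

Part (b) is rational observability. For $d=1$ we have $g_j(x)=CA^jx$, where $A,C$ are the linear parts of $f,h$. Each part then says that $(A,C)$ is observable, as in \cite[Assumption~1]{liu}, and one can take $q=1$.

\begin{lemma}\label{lem:rigidity}
Let Assumption~\ref{as:obs} hold, put $\bar d=d^{L(n+1)}$, and suppose that
\begin{itemize}
\item[(i)] $q(y^o_{[k,k+L-1]})\ne0$ for $k\in\I_{[0,T-L]}$;
\item[(ii)] $\Phi_{\bar d}(x^o_{[0,T-L-1]})$ has full row rank;
\item[(iii)] $n+1$ of the recorded states are affinely independent.
\end{itemize}
Then the data are informative for $\mathcal P$. The completion remains unique if complex coefficients and states are allowed.
\end{lemma}
\begin{IEEEproof}
Let $\xi$ be a completion, with model $(f',h')$ and observation map $O'$. Let $\mathcal V$ and $\mathcal V'$ be the Zariski closures of $O(\CC^n)$ and $O'(\CC^n)$.

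\textbf{Part I: $\mathcal V=\mathcal V'$.} Both sets are irreducible and have dimension at most $n$, and $\dim\mathcal V=n$ by (b). Both maps have degree at most $d^L$, so $\deg\mathcal V'\le d^{Ln}$ by B\'ezout's inequality. An irreducible affine variety is the common zero set of polynomials whose degrees do not exceed its own \cite[Prop.~3]{heintz}. Let $P$ be such a polynomial for $\mathcal V'$. Then $P\circ O$ has degree at most $\bar d$. It vanishes at $x^o(k)$ for $k\le T-L$, since $O(x^o(k))=O'(\xi(k))$. By (ii) it is zero. Hence $\mathcal V\subseteq\mathcal V'$, and the dimensions force equality.

\textbf{Part II: an affine map relates the models.} By (b), the identity $O(\Pi(Y)/q(Y))=Y$ holds on a Zariski dense subset of $\mathcal V$. It therefore holds at every $Y\in\mathcal V$ with $q(Y)\ne0$. Put $\psi=(\Pi/q)\circ O'$. This map is holomorphic off the zero set of $q\circ O'$, which is a proper subset by (i), and there
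\begin{equation}\label{eq:conj}
O\circ\psi=O'.
\end{equation}
By (a) and compactness of the unit sphere, there is $c>0$ such that each $x\in\CC^n$ has an index $j<L$ with $\|g_j(x)\|\ge c\|x\|^{\delta_j}$. For large $\|x\|$, the remaining terms of $h\circ f^j$ are less than half of this. Consequently,
\begin{equation}\label{eq:growth}
\|x\|\lesssim1+\max_{j<L}\|h(f^j(x))\|^{1/\delta_j},\qquad x\in\CC^n.
\end{equation}
Since $\deg(h'\circ f'^j)\le\delta_j$, \eqref{eq:conj} and \eqref{eq:growth} give $\|\psi(x)\|\le c'(1+\|x\|)$ for some $c'$. By Riemann's extension theorem, $\psi$ extends holomorphically to $\CC^n$. By Liouville's theorem, it is affine.

\textbf{Part III: $\psi$ is the identity.} By (b) and (i), $\psi(\xi(k))=x^o(k)$ for $k\le T-L$. These points affinely span $\CC^n$ by (ii), so $\psi$ is invertible. The maps $f$ and $\psi\circ f'\circ\psi^{-1}$ have degree at most $d\le\bar d$ and agree on $x^o_{[0,T-L-1]}$. They are equal by (ii), and so $\psi(\xi(k))=x^o(k)$ for all $k\le T$. Thus $\psi$ fixes the recorded states, and (iii) makes it the identity. Hence $\xi=x^o$. The rank of $\Phi_d$ follows from (ii).
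\end{IEEEproof}

For $d=1$, condition (ii) is the rank condition of \cite[Lemma~1]{liu}. For $d\ge2$ it calls for a very long output record. Generically a much shorter record suffices. Let $\vartheta\in\R^N$ collect the coefficients of $f,h$ and the state $x^o(0)$, so that
\[
N=n\tbinom{n+d}{n}+p\tbinom{n+d_h}{n}+n,
\]
and let $F(\vartheta)$ be the vector of data.

\begin{proposition}\label{prop:generic}
Fix $T\ge N+N^2\log_2(d+1)$ and any set $\Sg\subseteq\I_{[0,T]}$ of $n+1$ instants. For generic $\vartheta$, the data are informative for $\mathcal P$ and the Jacobian of $F$ at $\vartheta$ is injective.
\end{proposition}

The proof is in Appendix~\ref{app:A}.

\begin{remark}
Assumption~\ref{as:obs}(a) cannot be deleted from Lemma~\ref{lem:rigidity}. Regard the observable system $f(x)=(x_1/2,\ x_2/3+x_3,\ x_3/5)$, $h(x)=(x_1,x_2)$ as a member of $\mathcal P$ with $d\ge4$. Replacing $x_3$ by $x_3+\chi(x_1)$, with $\deg\chi\le d$, preserves the class and the outputs. A nonzero $\chi$ can be chosen to vanish at any $d$ recorded states.
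\end{remark}

\section{Data-driven MHE and robust stability}\label{sec3}
We now formulate the estimator, derive an $M$-step Lyapunov inequality and RGES, and show that $n$ ground-truth states do not suffice.

\subsection{Estimation algorithm}
Choose a horizon $M\ge1$ and weights $c_0\ge1$, $\mu>0$, $\rho\in(0,1)$. Put $M_t=\min\{t,M\}$, and let $\hat x(0)\in\X$ be the prior. At time $t\ge1$ we minimize
\begin{multline}\label{eq:cost}
V_t=c_0\rho^{M_t}\|\hat x(t-M_t|t)-\hat x(t-M_t)\|^2\\
+\mu\sum_{j=t-M_t}^{t-1}\rho^{t-1-j}\big(\|\hat w(j|t)\|^2+\|\hat v(j|t)\|^2\big)
\end{multline}
over $\hat x(\cdot|t),\hat w(\cdot|t),\hat v(\cdot|t),\alpha(\cdot|t)$. The constraints are $\hat x(j|t)\in\X$ for $j\in\I_{[t-M_t,t]}$ and, for $j\in\I_{[t-M_t,t-1]}$,
\begin{equation}\label{eq:con}
\mathcal H\alpha(j|t)=\begin{bmatrix}\phi_d(\hat x(j|t))\\ \hat x(j+1|t)-\hat w(j|t)\\ y(j)-\hat v(j|t)\end{bmatrix}.
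\end{equation}

\begin{algorithm}
\caption{Dd-MHE with data completion}\label{alg}
\textbf{Data Collection:} Record $y^o_{[0,T-1]}$ and $x^o(k)$, $k\in\Sg$.\\
\textbf{Data Completion:} Find a completion in $\mathcal M$ and form $\mathcal H$.\\
\textbf{State Estimation:} For $t=1,2,\dots$, find a global minimizer of \eqref{eq:cost} under the constraints, and set $\hat x(t)=\hat x^*(t|t)$.
\end{algorithm}

\begin{remark}
For informative data, Lemma~\ref{lem:rep} makes \eqref{eq:con} equivalent to \eqref{eq:sys}. Every state sequence in $\X$ is therefore feasible and determines $\hat w$ and $\hat v$, so we regard $V_t$ as a function of that sequence. It is continuous with bounded sublevel sets, so a minimizer exists. The condition $x(t+1)-w(t)\in\X$ of \cite[Assumption~2]{liu} is not needed.
\end{remark}

\subsection{Robust stability}
An estimator maps the data, the prior and $y_{[0,t-1]}$ to $\hat x(t)$. Let $e(t)=x(t)-\hat x(t)$.

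\begin{definition}[cf.\ \cite{knufer,allan}]
An estimator is RGES if there are $c>0$ and $\lambda\in(0,1)$ such that
\[
\|e(t)\|\le c\lambda^t\|e(0)\|+c\sum_{j=0}^{t-1}\lambda^{t-1-j}\big(\|w(j)\|+\|v(j)\|\big)
\]
for every prior in $\X$, every trajectory of \eqref{eq:sys} in $\X$ and every $t\ge0$.
\end{definition}

For two sequences $x_1,x_2$ in $\X$, put $x_\Delta=x_1-x_2$ and $w_i(j)=x_i(j+1)-f(x_i(j))$. Define $\varrho(j)\ge0$ by
\[
\varrho(j)^2=\big(\|w_1(j)\|+\|w_2(j)\|\big)^2+\|h(x_1(j))-h(x_2(j))\|^2.
\]

\begin{assumption}\label{as:det}
The weights $c_0,\mu,\rho$ are such that, for any two sequences in $\X$ and all $k\ge0$,
\[
\|x_\Delta(k)\|^2\le c_0\rho^k\|x_\Delta(0)\|^2+\mu\sum_{j=0}^{k-1}\rho^{k-1-j}\varrho(j)^2.
\]
\end{assumption}

This is a form of exponential detectability. The next proposition uses standard arguments, cf.\ \cite{allan}.

\begin{proposition}\label{prop:det}
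(a) If some estimator is RGES, even one that knows $(f,h)$, then Assumption~\ref{as:det} holds for suitable weights.

(b) Let $d=1$ or let $\X$ be compact. Suppose that
\begin{equation}\label{eq:lip}
\|f(x)-f(x')\|\lesssim\|O(x)-O(x')\|,\qquad x,x'\in\X.
\end{equation}
Then there is $c\ge1$ such that Assumption~\ref{as:det} holds for every $\rho\in(0,1)$ with $c_0=\mu=c\rho^{1-L}$.
\end{proposition}
\begin{IEEEproof}
(a) Give the estimator the prior $x_1(0)$ and the outputs $h(x_1(j))$. These outputs arise from $x_1$ with $v=0$, and from $x_2$ with $v=h(x_1)-h(x_2)$. Adding the two error bounds gives
\[
\|x_\Delta(k)\|\le c\lambda^k\|x_\Delta(0)\|+\sqrt2c\sum_{j<k}\lambda^{k-1-j}\varrho(j).
\]
The Cauchy--Schwarz inequality yields the claim with $\rho=\lambda$.

(b) Let $k\ge L$, $x=x_1(k-L)$, $x'=x_2(k-L)$ and $\epsilon=\sum_{j=k-L}^{k-1}\varrho(j)$. The maps $f,h$ are Lipschitz on bounded sets, and globally if $d=1$. Over these $L$ steps, each sequence thus stays within a constant times $\epsilon$ of the undisturbed trajectory from $x$ or $x'$. Hence
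\begin{equation}\label{eq:window}
\begin{aligned}
\|O(x)-O(x')\|&\lesssim\epsilon,\\
\|x_\Delta(k)\|&\lesssim\|f(x)-f(x')\|+\epsilon.
\end{aligned}
\end{equation}
With \eqref{eq:lip} this gives $\|x_\Delta(k)\|\lesssim\epsilon$. For $k<L$, Lipschitz continuity gives $\|x_\Delta(k)\|\lesssim\|x_\Delta(0)\|+\sum_{j<k}\varrho(j)$. Square these bounds and note that every discount factor involved is at least $\rho^{L-1}$.
\end{IEEEproof}

Under Assumption~\ref{as:obs}(b), inequality \eqref{eq:lip} holds if $d=1$. It also holds if $\X$ is compact and $q\circ O$ has no zero in $\X$, because $\Pi/q$ is then Lipschitz on $O(\X)$.

\begin{theorem}[$M$-step Lyapunov inequality]\label{th:lyap}
Let the data be informative and let Assumption~\ref{as:det} hold. Then, for $t\ge1$, Algorithm~\ref{alg} satisfies
\begin{multline*}
\|e(t)\|^2\le4c_0\rho^{M_t}\|e(t-M_t)\|^2\\
+4\mu\sum_{j=t-M_t}^{t-1}\rho^{t-1-j}\big(\|w(j)\|^2+\|v(j)\|^2\big).
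\end{multline*}
\end{theorem}
\begin{IEEEproof}
We argue as in \cite{schiller}. Apply Assumption~\ref{as:det} to the true sequence $x$ and the minimizer $\hat x^*$ on $\I_{[t-M_t,t]}$. Their initial distance is at most the sum of their distances to $\hat x(t-M_t)$. Their values under $h$ differ by $\hat v^*(j|t)-v(j)$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:mink}
\|e(t)\|\le\sqrt{V_t(x)}+\sqrt{V_t(\hat x^*)}.
\end{equation}
The true sequence is feasible, so $V_t(\hat x^*)\le V_t(x)$ and $\|e(t)\|^2\le4V_t(x)$.
\end{IEEEproof}

\begin{theorem}[RGES without linearization error]\label{th:rges}
Let Assumption~\ref{as:det} hold, and let $\kappa=(4c_0\rho^M)^{1/M}<1$. Let the data be informative. With only $n+1$ ground-truth states, this is the case under the conditions of Lemma~\ref{lem:rigidity}, and generically if $T\ge N+N^2\log_2(d+1)$. Then Algorithm~\ref{alg} is RGES for the nonlinear system \eqref{eq:sys}:
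\begin{multline}\label{eq:rges}
\|e(t)\|\le2\sqrt{c_0}\,(\sqrt\kappa)^t\|e(0)\|\\
+2\sqrt\mu\sum_{j=0}^{t-1}(\sqrt\kappa)^{t-1-j}\big(\|w(j)\|+\|v(j)\|\big).
\end{multline}
\end{theorem}
\begin{IEEEproof}
Since $\rho<\kappa$, Theorem~\ref{th:lyap} gives
\begin{multline}\label{eq:step}
\|e(t)\|\le2\sqrt{c_0\rho^{M_t}}\,\|e(t-M_t)\|\\
+2\sqrt\mu\sum_{j=t-M_t}^{t-1}(\sqrt\kappa)^{t-1-j}\big(\|w(j)\|+\|v(j)\|\big).
\end{multline}
This implies \eqref{eq:rges} for $1\le t<M$, and $t=0$ is trivial. For $t\ge M$ the first coefficient equals $(\sqrt\kappa)^M$, so \eqref{eq:rges} at $t-M$ implies \eqref{eq:rges} at $t$.
\end{IEEEproof}

\begin{remark}
For $d=1$, Theorem~\ref{th:rges} gives the RGES conclusion of \cite[Thm.~2]{liu} for Algorithm~\ref{alg}. The bound printed there has no overshoot factor, but such a factor is needed. Take the observable system $f(x)=(x_2,0)$, $h(x)=x_1$ and the prior $0$. The states $x(0)=(0,\pm1)$ produce the same $y(0)$, so every estimator has $\|e(1)\|\ge\|e(0)\|$ for one of them.
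\end{remark}

Suppose next that we only know a vector $\tilde F$ with $\|\tilde F-F(\vartheta)\|\le\varepsilon$. Let $\Theta$ be a known compact semialgebraic set containing $\vartheta$, such as a box. Let $\hat\vartheta$ minimize $\|\tilde F-F(\cdot)\|$ on $\Theta$, and form $\mathcal H$ from the states and outputs generated by $\hat\vartheta$.

\begin{corollary}\label{cor:noise}
Let $\X$ be compact, and let the noise-free data satisfy the hypotheses of Theorem~\ref{th:rges} for $\mathcal P$. There are $c>0$ and an integer $\nu\ge1$ such that, for all small $\varepsilon$, \eqref{eq:rges} holds with $c\,\varepsilon^{1/\nu}$ added. If the Jacobian of $F$ at $\vartheta$ is injective, as in Proposition~\ref{prop:generic}, one can take $\nu=1$.
\end{corollary}
\begin{IEEEproof}
We have $\|F(\hat\vartheta)-F(\vartheta)\|\le2\varepsilon$, and $\vartheta$ is the only zero of $F-F(\vartheta)$ in $\Theta$. The {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr} gives $\nu$ with
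$\|\vartheta'-\vartheta\|^\nu\lesssim\|F(\vartheta')-F(\vartheta)\|$ on $\Theta$. If the Jacobian is injective, this holds with $\nu=1$ near $\vartheta$, and then on $\Theta$ by compactness.

For small $\varepsilon$ the fitted matrix $\Phi_d$ has full row rank. So \eqref{eq:con} represents the fitted model, which is within a constant times $\varepsilon^{1/\nu}$ of $(f,h)$ on $\X$. The square roots of the costs for the two models then differ by at most some $\eta\lesssim\varepsilon^{1/\nu}$. Optimality gives $\sqrt{V_t(\hat x^*)}\le\sqrt{V_t(x)}+2\eta$ for the cost of the true model. By \eqref{eq:mink}, \eqref{eq:step} holds with $2\eta$ added. These terms sum to at most $2\eta/(1-\kappa^{M/2})$.
\end{IEEEproof}

\begin{theorem}[Necessity of $n+1$ states]\label{th:lower}
Let the recorded states lie in an affine hyperplane $\mathcal E$. Suppose that $f$ maps some $x^\circ\in\mathcal E\cap\X$ to an interior point of $\X$ outside $\mathcal E$. Then, for every length $T$, there is a system in $\mathcal P$, arbitrarily close to $(f,h)$ and with the same data, such that no estimator is RGES for both.
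\end{theorem}
\begin{IEEEproof}
Write $\mathcal E=\{\ell=0\}$ with $\ell$ affine, and put $\psi(x)=x+\ell(x)a$ for a small vector $a\ne0$. The system $(\psi\circ f\circ\psi^{-1},h\circ\psi^{-1})$ has the trajectory $\psi(x^o(k))$, which gives the same data. Start both systems at $x^\circ=\psi(x^\circ)$, with exact prior and $w(0)=0$, $v(0)=0$. They produce the same $y(0)$. RGES would force $\hat x(1)$ to equal both $f(x^\circ)$ and $\psi(f(x^\circ))$, which are distinct points of $\X$.
\end{IEEEproof}

Generically, any $n+1$ of the states $x^o(0),\dots,x^o(T+1)$ are affinely independent (Appendix~\ref{app:A}). If these states are interior to $\X$ and $T\ge n$, Theorem~\ref{th:lower} applies to every $\Sg$ with at most $n$ elements. Indeed, enlarge $\Sg$ to $n$ instants, let $\mathcal E$ pass through the corresponding states, and let $x^\circ$ be the last of them.

\section{De-tumbling without ground truth}\label{sec4}
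Theorem~\ref{th:lower} rests on the invariance of $\mathcal P$ under affine changes of coordinates. The class $\mathcal R_0$ lacks this invariance, and we show that its ground truth can be removed entirely.

In right-handed principal axes, $J=\operatorname{diag}(J_1,J_2,J_3)$ and
\[
Q(x,x)=(\lambda_1x_2x_3,\ \lambda_2x_3x_1,\ \lambda_3x_1x_2),
\]
where $\lambda_1=T_s(J_2-J_3)/J_1$, and cyclically. The linear map $x\mapsto2Q(x,b)$ has determinant $2\lambda_1\lambda_2\lambda_3b_1b_2b_3$.

\begin{assumption}\label{as:target}
(a) In principal axes, $J_1,J_2,J_3$ are distinct, $b_1b_2b_3\ne0$, and $T_sD_{ii}\ne J_i$ for $i=1,2,3$.

(b) The unique solution $u$ of $2Q(u,b)=b$ satisfies $(b^\top Ju)(b^\top JDu)\ne0$.
\end{assumption}

\begin{remark}
The target simulated in \cite{liu} satisfies Assumption~\ref{as:target} for every $T_s\le100$\,s. There $J=\operatorname{diag}(4513.2,4138.1,3282.5)$ and $D_{ii}<23$ in SI units. Part (b) is unaffected by rescaling, so take $b=(41,51,-41)$, $M_{\rm eff}=\operatorname{diag}(5.908,5.908,1.951)$ and $u\approx(-0.0722,1,0.3628)$. Then $b^\top Ju\approx1.5\cdot10^5$ and $b^\top JDu\approx7.1\cdot10^8$. Each condition is the nonvanishing of a rational function of $(J_1,J_2,J_3,b,M_{\rm eff})$, so the assumption is generic.
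\end{remark}

\subsection{A rank condition on the torque record}
Suppose that the historical outputs span a plane, and let $z(k)\in\R^2$ be linear coordinates of $y^o(k)$ in it. For polynomials in $(z,z^+)$, give $z_1,z_2$ weight one and $z_1^+,z_2^+$ weight two. There are $15+12+3=30$ monomials of weight at most four. Let $Z\in\R^{30\times(T-1)}$ contain their values at the \emph{pairs} $(z(k),z(k+1))$, $k\in\I_{[0,T-2]}$. The condition on the record is
\begin{equation}\label{eq:rank}
\operatorname{rank}Z=29,\qquad \partial P/\partial z^+\ne0\ \text{at every pair},
\end{equation}
where $P$ is the polynomial given by the left null vector of $Z$. It involves outputs only and does not depend on the coordinates in the plane. We use $P$ as an input-output equation in the sense of \cite{ljung}.

\begin{lemma}\label{lem:torque}
Let a system in $\mathcal R$ produce outputs that span a plane and satisfy \eqref{eq:rank}. Then $\Phi_2(x^o_{[0,T-3]})$ has full row rank. For each completion $\xi$ in $\mathcal R$, with model $(f',C')$, there is an invertible matrix $S$ such that
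\begin{equation}\label{eq:S}
x^o=S\xi,\qquad f\circ S=S\circ f',\qquad C'=CS.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first note:

$(\ast)$ No nonzero polynomial $R$ of weight at most three vanishes at all pairs, or at all but one.

Otherwise $R,z_1R,z_2R$ give three independent left null vectors of $Z$ with one column removed, and $\operatorname{rank}Z\le28$.

\textbf{Part I: normal form.} Choose linear state coordinates $(z,s)$ in which $z$ is the output and $b=(0,1)$. Since $Cb=Kb=0$,
\[
z^+=a(z)+\beta(z)s+\gamma s^2,
\]
with $\deg a\le2$, $\beta$ linear and $\gamma=CQ(b,b)$. If $\gamma=0$, then $\det[z^+-a(z),\beta(z)]$ violates $(\ast)$, or an entry of $z^+-a(z)$ does when $\beta\equiv0$. So $\gamma\ne0$. Choose coordinates in the plane with $\gamma=(\gamma_1,0)$, and replace $s$ by $s+\beta_1(z)/(2\gamma_1)$. With a new $a$,
\begin{equation}\label{eq:normal}
z_1^+=a_1(z)+\gamma_1s^2,\qquad z_2^+=a_2(z)+\beta_2(z)s.
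\end{equation}
Eliminating $s$ gives a relation of weight at most four. By the rank condition it is $P$, up to a factor:
\begin{equation}\label{eq:P}
P=(z_2^+-a_2)^2-\gamma_1^{-1}\beta_2^2\,(z_1^+-a_1).
\end{equation}
At a pair, $\partial P/\partial z^+=\beta_2\cdot(-\beta_2/\gamma_1,\,2s)$. Thus \eqref{eq:rank} gives $\beta_2(z(k))\ne0$, and
\begin{equation}\label{eq:s}
s(k)=\frac{z_2(k+1)-a_2(z(k))}{\beta_2(z(k))},\qquad k\le T-2.
\end{equation}

\textbf{Part II: rank.} Suppose that a nonzero polynomial $r_0(z)+r_1(z)s+r_2s^2$ of degree at most two vanishes on $x^o_{[0,T-3]}$. Under \eqref{eq:normal}, its product with $\beta_2$ equals
\[
\beta_2r_0+r_1(z_2^+-a_2)+r_2\gamma_1^{-1}\beta_2(z_1^+-a_1).
\]
This polynomial in $(z,z^+)$ is therefore nonzero. It has weight at most three and vanishes at all pairs except possibly the last, contrary to $(\ast)$.

\textbf{Part III: comparison.} The range of $C'$ is the same plane, and Part I applies to $(f',C')$. The part of $P$ that is quadratic in $z^+$ vanishes exactly on $\R\gamma$. So both models have the same direction $\gamma$ and take the form \eqref{eq:normal} in the same coordinates $z$. The coefficients of $z_2^+$ and $z_1^+$ in \eqref{eq:P} then determine $a_2$, and determine $\beta_2$ up to a nonzero factor. By \eqref{eq:s}, $s(k)=cs'(k)$ for $k\le T-2$ with a constant $c\neq0$. The map $S:(z,s')\mapsto(z,cs')$ satisfies $C'=CS$. The quadratic maps $f$ and $S\circ f'\circ S^{-1}$ agree on $x^o_{[0,T-3]}$, so they are equal by Part II. This gives \eqref{eq:S} for all $k\le T$.
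\end{IEEEproof}

Formula \eqref{eq:s} recovers the unmeasured coordinate, up to scale, from a null vector of $Z$. The next lemma, proved in Appendix~\ref{app:B}, shows that \eqref{eq:rank} holds generically as soon as $Z$ has 29 columns.

\begin{lemma}\label{lem:thirty}
Let a system in $\mathcal R$ satisfy Assumption~\ref{as:target}(a), and let $T\ge30$. For generic $x^o(0)$, the outputs span a plane and \eqref{eq:rank} holds.
\end{lemma}

The mechanical structure now fixes $S$.

\begin{lemma}\label{lem:gauge}
Let two models in $\mathcal R_0$, with parameters $(J,D)$ and $(J',D')$, satisfy $f\circ S=S\circ f'$ and $D'=DS$ for an invertible $S$. If the first satisfies Assumption~\ref{as:target}(a), then $S=I$, $J'=J$ and $D'=D$.
\end{lemma}
\begin{IEEEproof}
The symmetric matrix $D'=DS$ has range $b^\perp$. Hence $D'b=0$ and $Sb\in\R b$. Put $U=JSJ'^{-1}$. The linear terms of $f\circ S=S\circ f'$ give $UD'=D'$, so $U$ is the identity on $b^\perp$. In terms of angular momenta, the quadratic terms give
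\begin{equation}\label{eq:mom}
\pi\times J^{-1}\pi=U(\pi'\times J'^{-1}\pi'),\qquad \pi'=U^{-1}\pi,
\end{equation}
for all $\pi\in\R^3$.

Let $G=U^{-\top}U^{-1}$. By \eqref{eq:mom}, $\pi^\top G(\pi\times J^{-1}\pi)=0$. In principal axes, the entries of $\pi\times J^{-1}\pi$ are nonzero multiples of $\pi_2\pi_3$, $\pi_3\pi_1$ and $\pi_1\pi_2$. The coefficients of the monomials $\pi_i^2\pi_j$ then show that $G$ is diagonal. The form $\pi^\top(G-I)\pi$ vanishes on $b^\perp$, so it equals $(a^\top\pi)(b^\top\pi)$ for some vector $a$. As it is diagonal, $a_i/b_i=-a_j/b_j$ for all $i\ne j$, which forces $a=0$. Thus $U$ is orthogonal, and $Ub=\epsilon b$ with $\epsilon=\det U=\pm1$.

Now \eqref{eq:mom} reads $\pi\times(\epsilon UJ'^{-1}U^\top-J^{-1})\pi=0$ for all $\pi$. Hence, for a scalar $\eta$,
\[
\epsilon UJ'^{-1}U^\top=J^{-1}+\eta I.
\]
Multiplying by $J$ on the right gives $\epsilon US^{-1}=I+\eta J$. The left side preserves $\R b$, and $b$ is not an eigenvector of $J$. So $\eta=0$. Positive definiteness of $J$ and $J'$ then gives $\epsilon=1$. Therefore $U=I$, $S=I$, $J'=J$ and $D'=D$.
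\end{IEEEproof}

\subsection{Estimation error away from rest and near rest}
The linearization of \eqref{eq:rigid} at rest is not detectable, because $(I-K)b=b$ and $Cb=0$. The following inequality measures what the gyroscopic term restores.

\begin{lemma}\label{lem:ineq}
Let a system in $\mathcal R$ satisfy Assumption~\ref{as:target}, and take $L=3$. For $x,x'$ in any fixed bounded set,
\begin{equation}\label{eq:cubic}
\|f(x)-f(x')\|\big(\|x\|^2+\|x'\|^2\big)\lesssim\|O(x)-O(x')\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\epsilon=\|O(x)-O(x')\|$. We replace the pair twice. Each replacement stays in a bounded set and changes both sides of \eqref{eq:cubic} by $\lesssim\epsilon$, so it suffices to treat the final pair.

Since $\ker C=\R b$, the component of $x-x'$ orthogonal to $b$ has norm $\lesssim\epsilon$. Both sides are Lipschitz in $(x,x')$, so we may take $x,x'=m\pm\delta b$. Then
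\begin{equation}\label{eq:pm}
\begin{aligned}
f(m\pm\delta b)&=m^+\pm\delta\big(b+2Q(m,b)\big),\\
m^+&=f(m)+\delta^2Q(b,b).
\end{aligned}
\end{equation}
Put $\mathcal Lm=2CQ(m,b)$, so that $\ker\mathcal L=\R u$. The second outputs differ by $2\delta\mathcal Lm$. Writing $m=\zeta u+m_\perp$ with $m_\perp\perp u$, we get $|\delta|\,\|m_\perp\|\lesssim\epsilon$. Each side of \eqref{eq:cubic} is $|\delta|$ times a Lipschitz function of $(m,\delta)$, so we may take $m=\zeta u$.

Now $f(x),f(x')=m^+\pm\delta^+b$ with $\delta^+=(1+\zeta)\delta$, and the third outputs differ by $2\delta^+\mathcal Lm^+$. To compute this vector, put $\eta_i=b_i^2/(\lambda_ib_1b_2b_3)$. Substitution shows that $Q(b,b)_i=b_i/\eta_i$, that $u_1=b_1(\eta_2+\eta_3-\eta_1)/2$ and cyclically, and that
\begin{gather*}
Q(u,u)=\varkappa Q(b,b)-u,\\
4\varkappa=2(\eta_1\eta_2+\eta_2\eta_3+\eta_3\eta_1)-\eta_1^2-\eta_2^2-\eta_3^2.
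\end{gather*}
Consequently,
\[
\mathcal Lm^+=-\zeta\,\mathcal LKu+(\varkappa\zeta^2+\delta^2)\,\mathcal LQ(b,b).
\]
Since $b^\top D=0$,
\[
\det[Ju,\ Jb\times b,\ Du]=(b^\top Ju)(b^\top JDu)\ne0.
\]
So $u,Q(b,b),Ku$ are linearly independent, and so are $\mathcal LQ(b,b)$ and $\mathcal LKu$. As $\zeta$ is bounded,
\[
\|x\|^2+\|x'\|^2\lesssim\zeta^2+\delta^2\lesssim|\zeta|+|\varkappa\zeta^2+\delta^2|\lesssim\|\mathcal Lm^+\|.
\]
Multiplying by $\|f(x)-f(x')\|=2|\delta^+|\,\|b\|$ proves \eqref{eq:cubic}.
\end{IEEEproof}

\begin{theorem}[Estimation from torque alone]\label{th:target}
Let the system belong to $\mathcal R_0$ and satisfy Assumption~\ref{as:target}. Let $\X$ be compact and $\Sg=\emptyset$. Suppose that the noise-free historical outputs span a plane and satisfy \eqref{eq:rank}, which holds for generic $x^o(0)$ whenever $T\ge30$. Then:
\begin{enumerate}
\item The data are informative for $\mathcal R_0$. They determine $J$, $D$ and $x^o$.
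\item If $0\notin\X$, then for every $M\ge3$ there are weights for which Algorithm~\ref{alg} is RGES and satisfies \eqref{eq:rges}.
\item Whether or not $0\in\X$, Algorithm~\ref{alg} with $M=3$ and with the first term of \eqref{eq:cost} deleted satisfies, for $t\ge3$,
\[
\|e(t)\|\lesssim\max_{j\in\I_{[t-3,t-1]}}\big(\|w(j)\|+\|v(j)\|\big)^{1/3}.
\]
\item If $0$ is interior to $\X$, there is $c>0$ with the following property. For every small $\varepsilon>0$ and every estimator, even one that knows the model, some trajectory in $\X$ with $v=0$ and $\sup_t\|w(t)\|\le\varepsilon$ has $\limsup_t\|e(t)\|\ge c\,\varepsilon^{1/3}$. In particular, no estimator is RGES.
\end{enumerate}
For the class $\mathcal R$, informativity and statements 2)--4) hold if three linearly independent states are recorded.
\end{theorem}
\begin{IEEEproof}
The genericity claim is Lemma~\ref{lem:thirty}. Statement 1) follows from Lemmas~\ref{lem:torque} and~\ref{lem:gauge}. In $\mathcal R$, three independent recorded states force $S=I$ in \eqref{eq:S}. The rest of the proof applies to both classes.

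If $0\notin\X$, then $\|x\|$ is bounded away from zero on $\X$, so \eqref{eq:cubic} implies \eqref{eq:lip}. Proposition~\ref{prop:det}(b) gives $4c_0\rho^M=4c\rho^{M-2}$, which is less than one for small $\rho$. Theorem~\ref{th:rges} yields 2).

For 3), a minimizer exists by compactness. Let $\varepsilon$ be the largest value of $\|w(j)\|+\|v(j)\|$ in the window. The true sequence is feasible, so the optimal $\hat w,\hat v$ have norm $\lesssim\varepsilon$. Apply \eqref{eq:window}, whose derivation does not use \eqref{eq:lip}, to the true and optimal sequences. Since $\|f(x)-f(x')\|^2\lesssim\|x\|^2+\|x'\|^2$, \eqref{eq:cubic} gives $\|f(x)-f(x')\|^3\lesssim\varepsilon$. Hence $\|e(t)\|\lesssim\varepsilon^{1/3}+\varepsilon$. The last term can be dropped because $\X$ is bounded.

For 4), note that $Jb\times b$ lies in $b^\perp$, the range of $D$. So there is $m_0$ with $Km_0=Q(b,b)$. For small $\delta>0$, the points $x_\pm=\delta^2m_0\pm\delta b$ lie in $\X$, and \eqref{eq:pm} gives
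\[
f(x_\pm)-x_\pm=\pm2\delta^3Q(m_0,b)+\delta^4Q(m_0,m_0).
\]
The constant sequences $x_\pm$ are thus trajectories with $\|w\|\lesssim\delta^3$ and identical outputs. With a common prior, each estimate is at least $\delta\|b\|$ away from one of them. Taking $\delta$ to be a small multiple of $\varepsilon^{1/3}$ proves the lower bound. RGES would give a bound linear in $\varepsilon$, which is impossible.
\end{IEEEproof}

\begin{remark}
In the setting of statement 2), the proof of Corollary~\ref{cor:noise} applies with $\vartheta=(J,D,x^o(0))$. Here $F$ is analytic on a connected manifold, and by statement 1) its fiber through almost every point is a single point. The constant rank theorem then shows that its Jacobian is injective almost everywhere. For almost every target and initial spin, small noise in the 30 samples therefore adds an offset that is linear in the noise. We give no bound on its constant, which may be large for a short record.
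\end{remark}

\section{Conclusion}
For a generic polynomial system of known dimension and degree, $n+1$ ground-truth states and a noise-free output record give an RGES estimator whenever a model-based one exists. For a generic de-tumbling target whose torque is measured, 30 noise-free samples replace the ground truth altogether. The resulting estimator is RGES on compact sets away from rest, and a variant attains the optimal cube-root error near rest. These results use the constant-field, forward-Euler model of \cite{liu} and global solutions of nonconvex problems. Fields that rotate in the body frame and efficient solvers remain to be studied.

\appendices
\section{Proof of Proposition~\ref{prop:generic}}\label{app:A}
We use two standard facts about polynomial maps on $\CC^N$. Both follow because the degree of a function field extension counts the points of a general fiber \cite[Prop.~7.16]{harris}; the second also uses B\'ezout's inequality \cite{heintz}.

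(F1) If $G^{-1}(G(\vartheta))=\{\vartheta\}$ on a Zariski dense set, then the entries of $G$ generate the field $\CC(\vartheta)$. Conversely, if they generate it, then generically this fiber is a single point and the Jacobian is injective.

(F2) If $u_1,\dots,u_N\in\CC[\vartheta]$ are algebraically independent, then $[\CC(\vartheta):\CC(u_1,\dots,u_N)]\le\prod_i\deg u_i$.

Write $\vartheta=(\theta,x)$, where $\theta$ contains the coefficients, and let $O_\theta$ be the observation map with $L=n+1$. The map $\Sigma(\theta,x)=(\theta,f_\theta(x))$ is dominant, that is, it has Zariski dense image, since its Jacobian is invertible at $f_\theta=\mathrm{id}$. Hence $\sigma R=R\circ\Sigma$ is an injective endomorphism of $\CC(\vartheta)$.

\subsection{Lemma~\ref{lem:rigidity} applies generically to a long record}
Put $\varphi(s)=s+s^d$ and $\chi(s)=s+s^{d_h}$. Let $\theta^*$ describe
\[
f(x)=(\varphi(x_2),\dots,\varphi(x_n),a^\top x),\quad h(x)=(\chi(x_1),0,\dots,0).
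\]
The nonzero entries of $O_{\theta^*}$ are $\chi(\varphi^j(x_{j+1}))$ for $j\in\I_{[0,n-1]}$, and $\chi(\varphi^{n-1}(a^\top x))$. The first $n$ have leading forms proportional to $x_{j+1}^{\delta_j}$, so Assumption~\ref{as:obs}(a) holds at $\theta^*$. The existence of a common projective zero is a Zariski closed condition on $\theta$. Thus (a) is generic. Also, \eqref{eq:growth} holds uniformly for $\theta$ near $\theta^*$.

The first $n$ entries have finitely many common zeros and an invertible Jacobian at $0$. Choose $a$ outside finitely many hyperplanes so that the last entry vanishes at none of these zeros except $0$. Then $O_{\theta^*}^{-1}(0)=\{0\}$, and $\Gamma(\theta,x)=(\theta,O_\theta(x))$ is injective near $(\theta^*,0)$.

The fiber of $\Gamma$ through every point near $(\theta^*,0)$ is a single point. Otherwise there are $(\theta_i,x_i)\to(\theta^*,0)$ and $x_i'\ne x_i$ with $O_{\theta_i}(x_i')=O_{\theta_i}(x_i)$. By \eqref{eq:growth} the $x_i'$ are bounded, and their only possible limit point is $0$. This contradicts local injectivity. By (F1), there are polynomials $q,\Pi$ with $(q\circ\Gamma)\,x=\Pi\circ\Gamma$ and $q\circ\Gamma\not\equiv0$. Since $\sigma^k(q\circ\Gamma)\not\equiv0$ for all $k$, Assumption~\ref{as:obs}(b) and condition (i) are generic for every record length.

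Conditions (ii) and (iii) are Zariski open, so one example suffices. Let $f$ be linear and diagonal with distinct primes on the diagonal, and let $x^o(0)=(1,\dots,1)$. By unique factorization, each lifted matrix is a Vandermonde matrix with distinct nodes. It has full row rank once it has enough columns. Any $n+1$ states, each extended by the entry $1$, form a generalized Vandermonde matrix with distinct positive nodes, which is nonsingular.

Let $\K_k$ be the field generated over $\CC$ by the entries of $y^o(0),\dots,y^o(k-1)$, as functions of $\vartheta$. By Lemma~\ref{lem:rigidity} and (F1), there is $T'\ge T$ such that $\K_{T'}$ and the recorded states generate $\CC(\vartheta)$.

\subsection{Shortening the record}
We have $\sigma y^o(k)=y^o(k+1)$ and $\sigma\K_k\subseteq\K_{k+1}$. So if $\K_{k+1}$ is algebraic over $\K_k$, the same holds at all later indices. Likewise, if $\K_{k+1}=\K_k$, the chain is constant from $k$ on. The transcendence degree can increase at most $N$ times. Hence $\K_k$ is algebraic over $\K_N$ for all $k\ge N$.

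By induction, $y^o(k)$ has degree at most $(d+1)^{k+1}$ in $\vartheta$. Choose a transcendence basis $u_1,\dots,u_l$ of $\K_N$ among its generators, and complete it by coordinates $u_{l+1},\dots,u_N$ of $\vartheta$. These coordinates are algebraically independent over $\K_k$. Thus, for $k\ge N$, (F2) gives
\begin{align*}
[\K_k:\K_N]&\le[\K_k:\CC(u_1,\dots,u_l)]\\
&\le[\CC(\vartheta):\CC(u_1,\dots,u_N)]\le(d+1)^{N^2}.
\end{align*}
If $\K_{T+1}\ne\K_T$, every inclusion from $\K_N$ to $\K_{T+1}$ is strict. Then $2^{T+1-N}\le(d+1)^{N^2}$, contrary to the choice of $T$. Therefore $\K_T=\K_{T'}$, and the entries of $F$ generate $\CC(\vartheta)$. By (F1), generically the completion is unique and the Jacobian is injective. Finally, $T\ge\binom{n+d}{n}$, so the Vandermonde example shows that $\Phi_d(x^o_{[0,T-1]})$ generically has full row rank. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:thirty}}\label{app:B}
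We show that $f$ has no rational first integral and then use the classical Casoratian argument. Throughout, $z$ denotes coordinates on the range of $C$.

\subsection{The monomials span a space of dimension 29}
The vector $Q(b,b)$ is nonzero and satisfies $b^\top JQ(b,b)=0$. So it is not parallel to $b$, and $\gamma\ne0$. Hence the normal form \eqref{eq:normal} exists. In it, $\partial z^+/\partial s=(2\gamma_1s,\beta_2(z))$ represents the map $x\mapsto2CQ(x,b)$, which has rank two. Thus $\beta_2\not\equiv0$.

Every polynomial of weight at most four can be written as
\[
cP+R_0(z,z_1^+)+R_1(z,z_1^+)(z_2^+-a_2),
\]
with $P$ as in \eqref{eq:P}. After substituting \eqref{eq:normal}, its even and odd parts in $s$ are $R_0(z,a_1+\gamma_1s^2)$ and $R_1(z,a_1+\gamma_1s^2)\beta_2s$. Both vanish identically only if $R_0=R_1=0$. So the 30 monomials, as functions of the state, span a space of dimension exactly 29. Choose a basis $\varphi_1,\dots,\varphi_{29}$ among them.

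\subsection{Every rational invariant of $f$ is constant}
We claim that $f:\CC^3\to\CC^3$ has finite fibers. Suppose that $\|x\|\to\infty$ along a sequence on which $f(x)$ is bounded. Along a subsequence, $x/\|x\|$ tends to a zero of $x\mapsto Q(x,x)$, which lies on a principal axis. Say $x_2,x_3=o(|x_1|)$. The second and third entries of $f$ give $|x_1x_3|+|x_1x_2|\lesssim|x_1|$, so $x_2$ and $x_3$ are bounded. The first entry is then $(1-T_sD_{11}/J_1)x_1$ plus a bounded term. It is unbounded, a contradiction. The fibers are thus compact complex algebraic sets, and so finite. In particular, $f$ is dominant.

Let $R=A/B$ with coprime nonzero polynomials $A,B$, and suppose that $R\circ f=R$. The common zero set of $A$ and $B$ has dimension at most one, and so does its preimage under $f$. Hence $A\circ f$ and $B\circ f$ are coprime. It follows that $A\circ f=cA$ and $B\circ f=cB$ for a constant $c$. The map $x\mapsto Q(x,x)$ is dominant, since its Jacobian at $b$ is invertible. Therefore $\deg(A\circ f)=2\deg A$, and likewise for $B$. So $A$ and $B$ are constant.

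\subsection{The rank condition}
Write $\sigma R=R\circ f$, and let $W_k$ be the determinant of the matrix $[\sigma^j\varphi_i]$ with $j\in\I_{[0,k-1]}$ and $i\in\I_{[1,k]}$. Clearly $W_1\not\equiv0$. Suppose that $k\le29$ is the first index with $W_k\equiv0$. Then there are rational functions $c_i$ with
\[
\sigma^j\varphi_k=\sum_{i<k}c_i\,\sigma^j\varphi_i,\qquad j\in\I_{[0,k-1]}.
\]
Apply $\sigma$ to equation $j-1$ and subtract equation $j$. This gives
\[
\sum_{i<k}(\sigma c_i-c_i)\,\sigma^j\varphi_i=0,\qquad j\in\I_{[1,k-1]}.
\]
The determinant of this system is $\sigma W_{k-1}\not\equiv0$. So each $c_i$ is invariant, hence constant, which contradicts the independence of the $\varphi_i$.

Thus $W_{29}\not\equiv0$. The number $W_{29}(x^o(0))$ is a minor of $Z$ when $T\ge30$, so $\operatorname{rank}Z=29$ generically. By $(\ast)$, the outputs then span the plane. Finally, $\sigma^k\beta_2\not\equiv0$ for every $k$, so the second condition in \eqref{eq:rank} is generic as well. \hfill$\blacksquare$

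\end{document}
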